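\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On Discrete Age of Information With Stationary Arrivals, a Preemptive Link and Any Number of Geometric Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang \emph{et al.} obtained the probability generating function (PGF) of the discrete age of information (AoI) for two single-server systems with renewal arrivals: the preemptive G/G/1/1 queue and the non-preemptive G/Geo/1/1 queue. We prove one formula that contains both. Packets arrive according to an arbitrary stationary process. Each is offered to a preemptive link with general service times and to a bufferless pool of $c$ identical geometric servers, and either part may be absent. The pool may be non-preemptive or may choose a packet to preempt by its age rank. A second formula covers packet errors when the pool is non-preemptive or preempts uniformly at random. For renewal arrivals both formulas take $O(c^2)$ scalar operations. For the error-free non-preemptive G/Geo/$c$/$c$ queue with bounded i.i.d. interarrival times, we also determine the average AoI up to $o(1)$ in two many-server regimes. It follows that a slower source can give a smaller average AoI than one that sends in every slot.
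\end{abstract}

\section{Introduction}

A monitor that acts on remote data needs that data to be recent. The age of information (AoI), introduced in \cite{kaul} and surveyed in \cite{survey}, is the time elapsed since the newest delivered packet was generated. Updates are often carried by several channels or processors at once, and their generation times may be periodic, bursty or correlated. Packets then overtake each other, and obsolete packets occupy servers that fresh ones need.

The aim of this paper is the exact AoI distribution of such a system. Zhang \emph{et al.} \cite{src} found the probability generating function (PGF) of the discrete AoI for one server and i.i.d. interarrival times $Y$. Their Theorem 1 treats the preemptive G/G/1/1 queue, and their Theorem 2 treats the non-preemptive G/Geo/1/1 queue. We run these two systems in parallel, give the second one $c$ servers, and drop the independence of the interarrival times. The results are as follows.
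\begin{itemize}
\item Theorem \ref{T1} gives the PGF for every stationary arrival process, every $c\ge0$, and every preemption rule that picks its victim by age rank, when the pool makes no errors. Both theorems of \cite{src} are special cases (Corollary \ref{C1}). The non-preemptive G/Geo/$c$/$c$ queue is solved in closed form.
\item Theorem \ref{T2} gives the PGF with packet errors, when the pool is non-preemptive or preempts uniformly at random. It also covers a pool shared by several sources with i.i.d. source labels.
\item For the error-free non-preemptive pool alone, with i.i.d. $Y$, we find the exact tail of the AoI under an exponential moment condition (Corollary \ref{C3}). For bounded $Y$ we find the average AoI up to $o(1)$ in two regimes with $c\to\infty$ (Theorem \ref{T3}). Slightly above critical load, a source with $\E[Y]>1$ beats sending in every slot if $\Var(Y)<2\E[Y]^2$, and loses if the inequality is reversed (Corollary \ref{C4}).
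\end{itemize}
The servers of the pool are geometric throughout. We do not solve the G/G/$c$/$c$ queue.

For one server with renewal input, much is known. Inoue \emph{et al.} \cite{inoue} derived a general formula for the AoI distribution and applied it to preemptive queues. Soysal and Ulukus \cite{soysal} found the average AoI of G/G/1/1 systems, and the distributions were studied in \cite{champati,kesidis}. Cao \cite{cao} recently characterized the slotted single-server G/G/1/$C$ queue. For parallel exponential servers, average AoI under Poisson arrivals was studied in \cite{kam,yates}, and Bedewy \emph{et al.} \cite{bedewy} proved the optimality of preemptive last-generated first-served scheduling. The closest work is that of Akar and Ulukus \cite{akar}. They obtain the AoI distribution of the Erlang loss system, which has Poisson arrivals, in matrix form from an absorbing Markov chain. Our formulas allow general arrivals and need no matrices in the renewal case. Remark \ref{R2} gives their continuous-time form. Two of our tools are borrowed. The binomial moment method for the number of busy servers is due to Tak\'acs \cite{takacs}; see \cite{chaudhry} for the slotted loss system. Describing the AoI through the packets generated after a fixed time is standard, and is used for instance in \cite{cao}.

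Section \ref{sec2} describes the model. The PGF is derived in Section \ref{sec3} for the error-free case and in Section \ref{sec4} for the case of packet errors. Section \ref{sec5} treats special cases, Section \ref{sec6} treats many servers, and Section \ref{sec7} concludes.

\section{System Model and Problem Formulation}\label{sec2}

Packets are generated at integer times $\cdots<g_{-1}<g_0<g_1<\cdots$, which form a stationary point process of rate $\lambda>0$. Write $\E^0$ for expectation given that $g_0=0$. Under this law the gaps $Y_k=g_k-g_{k-1}$ form a stationary sequence with mean $1/\lambda$. They need not be independent. At each integer time, service completions are processed before the arrival. A copy of each packet is offered to each of two paths.

\emph{The link} is one preemptive server, so each arrival replaces the packet in service. Its service times are i.i.d. copies of $S\in\{1,2,\dots\}\cup\{\infty\}$, and $\bar S(n)=\Pr\{S>n\}$. Taking $S=\infty$ removes the link.

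\emph{The pool} has $c\ge0$ servers and no buffer. Service times are geometric on $\{1,2,\dots\}$ with parameter $\gamma\in(0,1)$, and $q=1-\gamma$. An arrival takes an idle server if there is one. Otherwise it follows a rule given by numbers
\[
0=\theta_0\le\theta_1\le\cdots\le\theta_c\le1 .
\]
It replaces the $i$th oldest packet in service with probability $\theta_i-\theta_{i-1}$, and it is dropped with probability $1-\theta_c$. The \emph{non-preemptive} rule is $\theta_r\equiv0$. The \emph{uniform} rule with parameter $\theta\in[0,1]$ is $\theta_r=\theta r/c$. A packet that completes service in the pool is lost with probability $\varepsilon\in[0,1)$ and delivered with probability $p=1-\varepsilon$. Service times, replacement choices and errors are independent of each other and of the arrivals.

We realize the pool by letting each server \emph{tick} independently with probability $\gamma$ at each integer time. A tick ends the service in progress, if any. The pool empties whenever all servers tick together, so its state is a function of the past inputs. This defines the unique stationary regime.

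The AoI $\Delta(t)$ is $t$ minus the largest generation time among the packets delivered by time $t$ on either path. For $|z|<1$ let
\[
H(z)=\sum_{n\ge1}z^n\Pr\{\Delta=n\},\qquad T(z)=\sum_{n\ge0}z^n\Pr\{\Delta>n\}=\frac{1-H(z)}{1-z}.
\]

The following notation handles dependent gaps. Let $\mathcal B$ be the space of bounded measurable functions of $(Y_0,Y_{-1},\dots)$ with the supremum norm. For a bounded function $w$, define the operator $\op{w(Y)}$ on $\mathcal B$ by
\[
\big(\op{w(Y)}f\big)(Y_0,Y_{-1},\dots)=w(Y_0)\,f(Y_{-1},Y_{-2},\dots).
\]
Its norm is at most $\sup|w|$. For $0\le m\le c$ put
\begin{equation}\label{ops}
y_m=\op{q^{mY}},\qquad \varphi_m=\op{(zq^m)^Y\bar S(Y)},\qquad \psi_m=\Big\langle\sum_{d=0}^{Y-1}(zq^m)^d\bar S(d)\Big\rangle .
\end{equation}
Then $\|y_m\|\le q^m$ and $\|\varphi_m\|\le|z|q^m$. Products of operators are taken in the order written, and an empty product is the identity.

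\begin{Remark}\label{R1}
For i.i.d. gaps, $\E^0[\op{w(Y)}f]=\E[w(Y)]\,\E^0[f]$. Applying $\E^0$ to the equations below therefore turns them into scalar equations. In that case, read $\op{w(Y)}$ as the number $\E[w(Y)]$ and each element of $\mathcal B$ as its mean.

For Markov renewal arrivals with finitely many phases, replace $f$ by the column vector with entries $\E^0[f;\text{phase at }g_0\text{ is }b]$. Then $\op{w(Y)}$ becomes the matrix with $(b,a)$ entry $\E[w(Y);\text{next phase }b\mid\text{phase }a]$, and $\E^0$ sums the entries of a vector. For other stationary arrivals the formulas are exact representations, but need not be finite computations.
\end{Remark}

\section{Discrete Age of Information of System with a G/Geo/$c$/$c$ Pool: Error-Free Case}\label{sec3}

The two lemmas of this section hold for every $\varepsilon$. The first is Tak\'acs' calculation \cite{takacs}, written for dependent gaps. Let $J^-$ and $J$ be the numbers of busy pool servers just before and just after the arrival at time $0$. Define the following elements of $\mathcal B$:
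\[
B_l=\E^0\Big[\tbinom Jl\,\Big|\,\text{arrivals}\Big],\qquad P_B=\E^0\big[\one\{J^-=c\}\,\big|\,\text{arrivals}\big].
\]

\begin{Lemma}\label{L1}
Let $\rho_l=y_l(1-y_l)^{-1}$ for $1\le l\le c$. Then $P_B$ is the unique solution in $\mathcal B$ of
\begin{equation}\label{tak}
\sum_{l=0}^c\binom cl\rho_c\cdots\rho_{l+1}\,P_B=\rho_c\cdots\rho_1\,1 .
\end{equation}
Moreover $B_0=1$ and, starting from $\nu_0=1-P_B$,
\begin{equation}\label{tak2}
B_l=(1-y_l)^{-1}\nu_{l-1},\qquad \nu_l=\rho_l\nu_{l-1}-\binom clP_B\qquad(1\le l\le c).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
The case $c=0$ is trivial, so let $c\ge1$. Each busy server stays busy through the last gap with probability $q^{Y_0}$, independently of the others. Hence the $l$th conditional binomial moment of $J^-$ is $y_lB_l$, and $P_B=y_cB_c$. The part of this moment that comes from $\{J^-<c\}$ is $\nu_l=y_lB_l-\binom clP_B$. Since $J=\min(J^-+1,c)$, Pascal's rule gives $B_l=y_lB_l+\nu_{l-1}$. This proves (\ref{tak2}). Iterating the recursion and using $\nu_c=0$ gives (\ref{tak}).

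Let $f$ be the difference of two solutions of (\ref{tak}). Run (\ref{tak2}) with $f$ in place of $P_B$, from $B_0=0$ and $\nu_0=-f$. Then $\nu_c=0$ and $f=y_cB_c$. Reversing the calculation above, the resulting $B_l$ are the binomial moments of a signed measure of total mass zero that is fixed by the map from one arrival to the next. Every gap empties the pool with probability at least $\gamma^c$. On measures of mass zero, this map therefore contracts the supremum of the total variation by the factor $1-\gamma^c$. So the measure vanishes and $f=0$. The same argument, with total variation summed over the phases, gives uniqueness in the matrix form of Remark \ref{R1}.
\end{IEEEproof}

We now bring in the ages. For $s\le t$, let $\mathcal A_s(t)$ be the event that no packet generated at or after $s$ has been delivered by time $t$. Thus $\mathcal A_s(t)=\{\Delta(t)>t-s\}$. Decide at its generation whether each pool packet will be lost on completion. For a given $s$, call a packet in the pool \emph{useful} if it was generated at or after $s$ and will not be lost, and \emph{useless} otherwise. We represent the state with $i$ useless and $j$ useful packets by the polynomial $u^j(1+v)^i$. Define
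\[
F(u,v)=\sum_{s\le0}z^{-s}\,\E^0\big[\one_{\mathcal A_s(0)}\,u^j(1+v)^i\,\big|\,\text{arrivals}\big],
\]
where $(i,j)$ is the state just before the arrival at time $0$. Define $G(u,v)$ in the same way from the state just after this arrival. Both are polynomials of total degree at most $c$ with coefficients in $\mathcal B$.

Write $F=N+Q$, where $Q$ collects the states with $i+j=c$. Then $N$ has degree at most $c-1$. Let $Q'$ be the image of $Q$ under the replacement rule, and let $G_m$ be the coefficient of $u^m$ in $G(u,0)$. Finally, put
\begin{equation}\label{al}
a_l=\Big\langle q^{lY}\,\frac{1-z^Y}{1-z}\Big\rangle B_l\qquad(0\le l\le c).
\end{equation}

\begin{Lemma}\label{L2}
Let $\mathcal P$ be the map that applies $\varphi_m$ to the coefficient of every monomial of total degree $m$. Then
\begin{equation}\label{bal}
N+Q=\sum_{l=0}^ca_lv^l+\mathcal PG,\qquad G=\big(pu+\varepsilon(1+v)\big)N+Q',
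\end{equation}
and
\begin{equation}\label{H}
H(z)=\lambda\,\E^0\Big[a_0-(1-z)\sum_{m=0}^c\psi_mG_m\Big].
\end{equation}
\end{Lemma}

\begin{IEEEproof}
An arrival that finds an idle server adds a useful packet with probability $p$ and a useless one with probability $\varepsilon$. This is the second equation of (\ref{bal}).

For the first equation, split the sum defining $F$ at $g_{-1}=-Y_0$. If $-Y_0<s\le0$, then $\mathcal A_s(0)$ is certain and every packet in the pool is useless. The weights $z^{-s}$ add up to $(1-z^{Y_0})/(1-z)$, so these terms contribute $\sum_la_lv^l$.

If $s\le-Y_0$, then $\mathcal A_s(0)$ occurs exactly when $\mathcal A_s(g_{-1})$ occurs and neither the link nor a useful pool packet finishes during the gap. The link started a new service at $g_{-1}$, so it contributes the factor $\bar S(Y_0)$. Each useful packet must stay, which replaces $u$ by $q^{Y_0}u$. Each useless packet may stay or leave, which replaces $1+v$ by $1+q^{Y_0}v$. Moving the time origin contributes $z^{Y_0}$. A monomial of degree $m$ is thus multiplied by $(zq^m)^{Y_0}\bar S(Y_0)$, and these terms contribute $\mathcal PG$.

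By stationarity, $\Pr\{\Delta>n\}=\lambda\E^0\sum_{t=g_{-1}}^{-1}\one_{\mathcal A_{t-n}(t)}$. Multiply by $z^n$, sum over $n$, and write $t=g_{-1}+d$ and $s=t-n$. If $s>g_{-1}$, that is $n<d$, the event is certain. If $s\le g_{-1}$, it requires $\mathcal A_s(g_{-1})$ and then $d$ slots without a relevant completion. With $m$ useful packets the latter has probability $q^{md}\bar S(d)$. Therefore
\begin{equation}\label{T}
T(z)=\lambda\,\E^0\Big[\sum_{d=0}^{Y_0-1}\frac{1-z^d}{1-z}+\sum_{m=0}^c\psi_mG_m\Big].
\end{equation}
Since $\lambda\E^0[Y_0]=1$ and $a_0=\sum_{d<Y_0}z^d$, this is (\ref{H}).
\end{IEEEproof}

It remains to find $G_0,\dots,G_c$. For $0\le k\le c+1$, let $\Pi_k=\varphi_c\varphi_{c-1}\cdots\varphi_{c-k+1}$, a product of $k$ factors.

\begin{Theorem}\label{T1}
Let $\varepsilon=0$. For every stationary arrival process, every law of $S$, every $c\ge0$ and every rule $(\theta_r)$, the PGF of the AoI on $|z|<1$ is given by (\ref{H}) with
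\begin{equation}\label{Gm}
G_m=\sum_{l=0}^m\varphi_{m-1}\cdots\varphi_l\,\big(\beta'_{c-l}-\beta_{c-l+1}+a_0\one\{l=1\}\big).
\end{equation}
Here $\beta'_r=(1-\theta_r)\beta_r+\theta_{r+1}\beta_{r+1}$, terms containing $\beta_{c+1}$ are zero, and $\beta_c,\beta_{c-1},\dots,\beta_0$ are determined one after another by
\begin{equation}\label{tri}
\sum_{k=0}^{c-r}\binom{r+k}{r}\big(\Pi_k\beta_{r+k}-\Pi_{k+1}\beta'_{r+k}\big)=\Pi_{c-r}\,a_r .
\end{equation}
In the non-preemptive case,
\begin{equation}\label{closed}
\beta'_r=\beta_r=\sum_{l=r}^c\frac{l!}{r!}\,\omega_{l-r}\,\Pi_{c-l}\,a_l,
\qquad\text{where}\quad
\sum_{k\ge0}\omega_kx^k=\Big(\sum_{k=0}^c\frac{\Pi_k-\Pi_{k+1}}{k!}\,x^k\Big)^{-1}
\end{equation}
as formal power series in $x$.
\end{Theorem}

\begin{IEEEproof}
Write $Q=\sum_r\beta_ru^{c-r}(1+v)^r$. As $\varepsilon=0$, the $r$ useless packets of a full pool are its $r$ oldest packets. An arrival replaces one of them with probability $\theta_r$, and otherwise leaves the state unchanged. Hence $Q'=\sum_r\beta'_ru^{c-r}(1+v)^r$ and $G=uN+Q'$.

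Let $n_{m,r}$ be the coefficient of $u^{m-r}v^r$ in $N$, and set $n_{r-1,r}=0$. The degree bound on $N$ gives $n_{c,r}=0$. For $r\le m\le c$ and $k=c-m$, comparing coefficients of $u^{m-r}v^r$ in (\ref{bal}) gives
\[
n_{m,r}-\varphi_mn_{m-1,r}=a_r\one\{m=r\}-\binom{r+k}{r}\big(\beta_{r+k}-\varphi_m\beta'_{r+k}\big).
\]
Apply $\Pi_{c-m}$ and sum over $m=r,\dots,c$. Because $\Pi_{c-m}\varphi_m=\Pi_{c-m+1}$, the left side telescopes to $n_{c,r}=0$. This proves (\ref{tri}). In that equation $\beta_r$ has the invertible coefficient $1-(1-\theta_r)\varphi_c$, and all other unknowns have larger indices. So the $\beta_r$ are determined in decreasing order of $r$.

Now set $v=0$ in (\ref{bal}). The second equation gives $G_m=n_{m-1,0}+\beta'_{c-m}$, and the first gives $n_{m,0}+\beta_{c-m}=a_0\one\{m=0\}+\varphi_mG_m$. Thus $G_0=\beta'_c$ and
\begin{equation}\label{Grec}
G_m=\varphi_{m-1}G_{m-1}+\beta'_{c-m}-\beta_{c-m+1}+a_0\one\{m=1\}\qquad(1\le m\le c),
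\end{equation}
which is (\ref{Gm}). For later use, the first equation at $m=c\ge1$ reads $\beta_0=\varphi_cG_c$.

In the non-preemptive case put $\kappa_k=(\Pi_k-\Pi_{k+1})/k!$. Multiplying (\ref{tri}) by $r!$ gives
\[
\sum_{k=0}^{c-r}\kappa_k\,(r+k)!\,\beta_{r+k}=r!\,\Pi_{c-r}a_r .
\]
This is a convolution. Since $\kappa_0=1-\varphi_c$ is invertible, the series $\sum_k\kappa_kx^k$ has a two-sided inverse, and applying it gives (\ref{closed}).
\end{IEEEproof}

\section{Discrete Age of Information of System with a G/Geo/$c$/$c$ Pool: Case of Packet Errors}\label{sec4}

Let $0<\varepsilon<1$ and $c\ge1$, and take the uniform rule $\theta_r=\theta r/c$. The choice $\theta=0$ is the non-preemptive pool. The number of useless packets can now rise as well as fall, so the equations are no longer triangular in the coordinates used above. A linear change of variables separates them. Put
\[
\eta=p/\varepsilon,\qquad x=-\eta u,\qquad w=v+\eta u .
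\]
The polynomial $Q$ is homogeneous of degree $c$ in $(u,1+v)$, hence also in $(x,1+w)$. We may therefore write
\[
Q=\sum_{k=0}^cb_kx^k(1+w)^{c-k},\qquad N=\sum_{0\le k\le m\le c-1}e_{m,k}\,x^kw^{m-k},
\]
and we set $e_{k-1,k}=e_{c,k}=0$. Terms containing $b_{c+1}$ are zero.

\begin{Lemma}\label{L3}
Let $b'_k=(1-\theta_k)b_k-p\,\theta_{k+1}b_{k+1}$. For $0\le k\le m\le c$,
\begin{equation}\label{erec}
(1-\varepsilon\varphi_m)e_{m,k}=\varepsilon\varphi_me_{m-1,k}+\binom mka_m-\binom{c-k}{m-k}\big(b_k-\varphi_mb'_k\big),
\end{equation}
and
\begin{equation}\label{Gerr}
G_m=\eta^m\sum_{k=0}^m(-1)^k\Big[\varepsilon\,(e_{m,k}+e_{m-1,k})+\binom{c-k}{m-k}b'_k\Big].
\end{equation}
\end{Lemma}

\begin{IEEEproof}
The change of variables is linear, so $\mathcal P$ still acts as $\varphi_m$ in degree $m$. We have $v=x+w$ and $pu+\varepsilon(1+v)=\varepsilon(1+w)$. Removing a uniformly chosen packet from a full pool is the operation $c^{-1}(\partial_u+\partial_v)$, and $\varepsilon(\partial_u+\partial_v)=\partial_w-p\,\partial_x$. Hence
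\[
Q'=(1-\theta)Q+\frac\theta c(1+w)(\partial_w-p\,\partial_x)Q=\sum_{k=0}^cb'_kx^k(1+w)^{c-k}.
\]
The coefficient of $x^kw^{m-k}$ in $G=\varepsilon(1+w)N+Q'$ is therefore the bracket in (\ref{Gerr}). Comparing coefficients of the same monomial in the first equation of (\ref{bal}) gives (\ref{erec}). Setting $v=0$, so that $x=-\eta u$ and $w=\eta u$, gives (\ref{Gerr}).
\end{IEEEproof}

For $l\le m$ define $R_{l,l}=(1-\varepsilon\varphi_l)^{-1}$ and $R_{m,l}=(1-\varepsilon\varphi_m)^{-1}\varepsilon\varphi_mR_{m-1,l}$, and let
\[
\Lambda_k=\sum_{l=k}^c\binom{c-k}{l-k}R_{c,l}\big(1-(1-\theta_k)\varphi_l\big).
\]

\begin{Theorem}\label{T2}
Let $0<\varepsilon<1$, $c\ge1$ and $\theta_r=\theta r/c$. For every stationary arrival process, every law of $S$, and all $z$ in a neighborhood of $0$, the PGF of the AoI is given by (\ref{H}) and (\ref{Gerr}) with
\begin{align}
b_k&=\Lambda_k^{-1}\sum_{l=k}^cR_{c,l}\Big[\binom lka_l-p\,\theta_{k+1}\binom{c-k}{l-k}\varphi_lb_{k+1}\Big]\qquad(k=c,\dots,0),\label{bk}\\
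e_{m,k}&=\sum_{l=k}^mR_{m,l}\Big[\binom lka_l-\binom{c-k}{l-k}\big(b_k-\varphi_lb'_k\big)\Big].\label{emk}
\end{align}
This determines the distribution of the AoI. In the non-preemptive case the term containing $b_{k+1}$ vanishes. In the scalar and matrix forms of Remark \ref{R1}, the formula holds throughout $|z|<1$ as an identity of meromorphic functions.
\end{Theorem}

\begin{IEEEproof}
Iterating (\ref{erec}) from $e_{k-1,k}=0$ gives (\ref{emk}). Put $m=c$, and use $e_{c,k}=0$ together with
\[
b_k-\varphi_lb'_k=\big(1-(1-\theta_k)\varphi_l\big)b_k+p\,\theta_{k+1}\varphi_lb_{k+1}.
\]
This shows that $\Lambda_kb_k$ equals the sum in (\ref{bk}). Since $\|\varphi_l\|\le|z|$, we have $\|\Lambda_k-1\|=O(|z|)$. So $\Lambda_k$ is invertible by a Neumann series for small $|z|$, which proves (\ref{bk}). The last assertion follows by analytic continuation.
\end{IEEEproof}

Suppose there is no link and the packets carry i.i.d. source labels. For a given source, a packet of another source acts exactly as a packet that will be lost. Theorem \ref{T2} thus gives the AoI of each source, with $p$ the probability that a packet belongs to that source and suffers no error.

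For i.i.d. gaps, once the expectations in (\ref{ops}) and (\ref{al}) are known, Theorem \ref{T1} takes $O(c^2)$ scalar operations for each $z$. So does Theorem \ref{T2}, if the $e_{m,k}$ are computed from (\ref{erec}).

\begin{Remark}\label{R2}
For i.i.d. positive gaps with finite mean, the same derivation applies in continuous time to exponential servers of rate $\mu$. Put $q=e^{-\mu}$ and $z=e^{-\sigma}$, replace the sums over $s$ and $d$ by integrals, and replace $1-z$ by $\sigma$ in (\ref{al}), (\ref{H}) and (\ref{T}). The scalar equations of Lemmas \ref{L1} and \ref{L2} are unchanged, and the later steps are algebraic. Then $H$ is the Laplace--Stieltjes transform of the AoI. With $S=\infty$ this solves the GI/M/$c$/$c$ queue, whose Poisson case is the model of \cite{akar}.
\end{Remark}

\section{Average AoI and AoI Tail in Several Special Cases}\label{sec5}

From now on the gaps are i.i.d. with PGF $Y(z)$, and $\varepsilon=0$. All quantities are scalars. We first recover the two theorems of \cite{src}.

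\begin{Corollary}\label{C1}
For $c=0$,
\begin{equation}\label{c0}
H(z)=\frac{1-Y(z)}{\E[Y](1-z)}\cdot\frac{\E[z^S;S\le Y]}{1-\E[z^Y;S>Y]},
\end{equation}
which is \cite[Theorem 1]{src}. For $c=1$ and no link,
\begin{equation}\label{c1}
H(z)=\frac{1-Y(z)}{\E[Y](1-z)}\cdot\frac{\gamma z}{1-qz}\cdot\frac{1-(1-\theta_1)Y(q)}{1-(1-\theta_1)Y(qz)},
\end{equation}
which for $\theta_1=0$ is \cite[Theorem 2]{src}.
\end{Corollary}

\begin{IEEEproof}
In both cases $a_0=(1-Y(z))/(1-z)$. For $c=0$ we have $G_0=a_0/(1-\varphi_0)$. With $\alpha=\E[z^S;S\le Y]$ we also have $(1-z)\psi_0=1-\E[z^{\min(S,Y)}]=1-\varphi_0-\alpha$. Now (\ref{H}) gives (\ref{c0}). The expression in \cite{src} reduces to the same form after substituting $\E[z^Y;S\le Y]=Y(z)-\varphi_0$ and
\[
\sum_{n\ge1}z^n\Pr\{S\le n\le Y\}=\frac{\alpha-z(Y(z)-\varphi_0)}{1-z},\qquad
\sum_{n\ge1}z^n\Pr\{n\le Y,\ n<S\}=\frac{z(1-\varphi_0)-\alpha}{1-z}.
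\]

Without the link, $\varphi_m=Y(q^mz)$ and $\psi_m=(1-\varphi_m)/(1-q^mz)$. For $c=1$ we have $B_1=1$, so $a_1=(y_1-\varphi_1)/(1-z)$ and $G_0=(1-\theta_1)a_1/(1-(1-\theta_1)\varphi_1)$. Equation (\ref{Grec}) and $\beta_0=\varphi_1G_1$ give $(1-\varphi_1)G_1=a_0-(1-\varphi_0)G_0$. Hence $H(z)=\lambda\,[a_0-(1-\varphi_0)G_0]\,\gamma z/(1-qz)$, which is (\ref{c1}).
\end{IEEEproof}

\begin{Corollary}\label{C2}
For $c\ge1$ the average AoI is
\begin{equation}\label{mean}
\overline\Delta=\frac{\E[Y(Y-1)]}{2\E[Y]}+\lambda\sum_{m=0}^c\psi_mG_m\Big|_{z=1},
\end{equation}
where $a_l=B_l\E[Yq^{lY}]$ at $z=1$. It is finite exactly when $\E[Y^2]<\infty$. For the non-preemptive G/Geo/2/2 queue without the link,
\[
\overline\Delta=\frac{\E[Y(Y-1)]}{2\E[Y]}+\beta_2+\frac{1-y_1}{\gamma}+\frac{y_1+\lambda q(1-y_1)\beta_1}{1-q^2},
\]
where
\[
B_2=\frac{y_1}{1-y_1+y_2},\qquad \beta_2=\frac{B_2\E[Yq^{2Y}]}{1-y_2},\qquad
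\beta_1=\frac{y_2\big[(1+B_2)\E[Yq^Y]-2(1-y_1)\beta_2\big]}{1-y_2}.
\]
\end{Corollary}

\begin{IEEEproof}
Let $z\uparrow1$ in (\ref{T}). The $\psi_m$ and $G_m$ have finite limits, because $\E[Y]<\infty$ and $\varphi_c\le q^c<1$. This proves (\ref{mean}). For $c=2$, Lemma \ref{L1} gives $B_2$ and $B_1=1+B_2$, and (\ref{tri}) gives $\beta_2$ and $\beta_1$. By (\ref{Grec}) and $\beta_0=y_2G_2$, we have $G_0=\beta_2$, $G_1=\E[Y]+\beta_1$ and $(1-y_2)G_2=y_1\E[Y]-(1-y_1)\beta_1$. Substitute these in (\ref{mean}).
\end{IEEEproof}

\begin{Corollary}\label{C3}
Consider the non-preemptive pool with $c\ge1$ and no link. If $\E[z_0^Y]<\infty$ for some $z_0>q^{-c}$, then as $n\to\infty$,
\[
\Pr\{\Delta>n\}\sim\frac{\lambda B_c\,q^c(1-y_c)}{1-q^c}\,\Big(\lambda\big(Y(1/q)-1\big)\Big)^c\,n^cq^{cn}.
\]
\end{Corollary}

\begin{IEEEproof}
The functions $\varphi_m,\psi_m,a_l$ and the first term of (\ref{T}) are analytic in $|z|<z_0$. By (\ref{closed}), poles of $T$ can occur only at zeros of $\kappa_0=1-Y(q^cz)$. In $|z|\le q^{-c}$ these zeros are finitely many and simple, and they lie on the boundary circle.

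Each $\omega_k$ equals $(-\kappa_1)^k/\kappa_0^{k+1}$ plus terms with poles of order at most $k$. So a pole of order $c+1$ can come only from the term $c!\,\omega_ca_c$ of $\beta_0$, and $\beta_0$ enters only $G_c$. Since $\psi_c=\kappa_0/(1-q^cz)$,
\[
T(z)=\frac{\lambda\,c!\,a_c(-\kappa_1)^c}{\kappa_0^c\,(1-q^cz)}+\text{terms with poles of order at most }c .
\]
The only pole of order $c+1$ is thus $z=q^{-c}$. There $\kappa_0\sim(1-q^cz)/\lambda$, $-\kappa_1=Y(1/q)-1$ and $a_c=B_cq^c(1-y_c)/(1-q^c)$. Extracting the coefficient of $z^n$ completes the proof.
\end{IEEEproof}

\section{Average AoI of the Non-preemptive System with Many Servers}\label{sec6}

We now ask how the interarrival law affects a large pool. Let $\tau=\lambda(1-P_B)$ be the rate of admitted packets, which is explicit by (\ref{tak}).

\begin{Theorem}\label{T3}
Consider the error-free non-preemptive pool without the link. Let the gaps be i.i.d. with a fixed law of bounded support. Let $c\to\infty$ and $\gamma=\gamma_c$ with $c\gamma\to\mu\in(0,\infty)$. Then
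\[
\overline\Delta=\sqrt{\frac{\pi}{2\gamma\tau}}+\chi+o(1),\qquad
\chi=\begin{cases}\dfrac{2}{3\mu}&\text{in case (i): }\mu<\lambda,\\[3mm]
\dfrac{\Var(Y)}{3\E[Y]}&\text{in case (ii): }c^{1/4}(\lambda-c\gamma)^+\to0.\end{cases}
\]
\end{Theorem}

\begin{IEEEproof}
Below, $K$, $K_r$ and $\delta$ are positive constants that do not depend on $c$ or on time, and $\|\cdot\|_r$ is the $L^r$ norm.

\emph{Step 1: representation.} Call a packet new if it is generated at or after time $0$, and old otherwise. Let $\alpha_t$ indicate an arrival at $t$, and let $A(t)=\alpha_0+\dots+\alpha_t$. Let $V(t)$ be the number of servers holding no old packet after the completions at $t$. Let $D(t)$ and $\widetilde M(t)$ be the numbers of new packets delivered and admitted by time $t$. Let $M(t)$ be the number that would be admitted if new packets never finished. With $M(-1)=\widetilde M(-1)=0$,
\[
M(t)=\min\{M(t-1)+\alpha_t,\,V(t)\},\qquad \widetilde M(t)=\min\{\widetilde M(t-1)+\alpha_t,\,V(t)+D(t)\}.
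\]
By induction, $0\le\widetilde M-M\le D$. Condition on the arrivals and on the completion times of the old packets. If no new packet has finished by $t$, then none finishes at $t+1$ with probability $q^{M(t)}$. Hence
\begin{equation}\label{FK}
\Pr\{\Delta>n\}=\E\big[e^{-hI_n}\big],\qquad I_n=\sum_{t=0}^{n-1}M(t),\qquad h=-\ln q .
\end{equation}
By stationarity,
\begin{equation}\label{means}
\E[\widetilde M(t)]=\tau(t+1),\qquad \E[D(t)]=\tau\sum_{k=0}^t(1-q^k).
\end{equation}
Also $D(t)$ is stochastically at most $\mathrm{Bin}(t+1,1-q^t)$, so it is bounded in $L^2$ for $t=O(\sqrt c)$.

Put $m_n=\tau n(n+1)/2$, $W_n=I_n-m_n$ and $x=n/\sqrt c$. We claim that $\tau\to\tau_\infty=\min(\lambda,\mu)$, that for $n\le c$,
\begin{equation}\label{dom}
|\E[W_n]|\le K\sqrt c\,x^3,\qquad \|W_n\|_4\le Kc^{3/4}(1+x)^3,
\end{equation}
and that for $n=O(\sqrt c)$,
\begin{equation}\label{lim}
\E[W_n]=-\xi\gamma n^3/6+o(\sqrt c),\qquad \E[W_n^2]=\zeta n^3/3+o(c^{3/2}).
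\end{equation}
Here $(\xi,\zeta)=(\mu,\mu)$ in case (i), and $(\xi,\zeta)=(0,\lambda^3\Var(Y))$ in case (ii). The first bound of (\ref{dom}) follows at once from (\ref{means}) and $0\le\widetilde M-M\le D$.

For the other claims, let $\Theta(t)$ be the number of ticks in $(0,t]$, and let $U(t)$ be the number of servers that tick in $(0,t]$. Then $U(t)\le V(t)\le U(t)+V(0)$. Apply the inequalities of Doob and Rosenthal to the partial sums of the gaps and of the tick counts, and Rosenthal's inequality to the $c$ independent numbers of repeated ticks. For each $r\ge2$ this gives
\begin{align}
\Big\|\max_{s\le t}|A(s)-\lambda(s+1)|\Big\|_r+\Big\|\max_{s\le t}|\Theta(s)-c\gamma s|\Big\|_r&\le K_r\sqrt{t+1},\label{max}\\
\|\Theta(t)-U(t)\|_r&\le K_r(1+t^2/c)\qquad(t\le c).\label{rep}
\end{align}
The same bounds hold backward in time.

\emph{Step 2: case (i).} The number of idle servers after time $t$ is processed is $\widetilde Z=V+D-\widetilde M$. Put $Z=V-M$, so that $0\le Z\le\widetilde Z$. Suppose $d=\lambda-c\gamma>0$. We have $\widetilde Z\le c$ and
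\[
\widetilde Z(t)\le\big(\widetilde Z(t-1)+(\text{ticks at }t)-\alpha_t\big)^+ .
\]
Iterating, $\widetilde Z(t)$ is at most the supremum over $k\ge0$ of ticks minus arrivals in the last $k$ slots. For $a\ge1/d$, apply (\ref{max}) to the range $k\le a/d$ and to the ranges $2^{j-1}a/d<k\le2^ja/d$. This gives $\Pr\{\widetilde Z(t)>a\}\le K_r(da)^{-r/2}$ for every $r\ge2$. The admission rate equals the completion rate, so
\begin{equation}\label{idle}
\|\widetilde Z(t)\|_4\le K/d,\qquad \tau=\gamma\big(c-\E[\widetilde Z(t)]\big)=c\gamma-O\big(1/(cd)\big).
\end{equation}
These bounds need only $d>0$.

In case (i), $d$ is bounded below. Since $V(0)\le\widetilde Z(0)+1$, we get $\|M(t)-U(t)\|_4\le K$. With (\ref{rep}) and (\ref{idle}), for $t\le c$,
\[
\big\|M(t)-\tau(t+1)-(\Theta(t)-c\gamma t)\big\|_4\le K(1+t^2/c).
\]
The increments of $\Theta$ are i.i.d. with variance tending to $\mu$. The second statements of (\ref{dom}) and (\ref{lim}) follow.

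For the mean, write $M-\widetilde M=-D+(\widetilde Z-Z)$. By the recursions of Step 1, $\widetilde Z-Z$ grows in one slot by at most the increment of $D$. It vanishes whenever $\widetilde Z=0$. So for $k\le t=O(\sqrt c)$,
\[
0\le\E[\widetilde Z(t)-Z(t)]\le k\gamma t+\|D(t)\|_2\,\Pr\{\widetilde Z>0\text{ throughout }[t-k,t]\}^{1/2}.
\]
The last event forces $\widetilde Z(t-k)$ to exceed arrivals minus ticks in $(t-k,t]$. By (\ref{max}) and (\ref{idle}), its probability tends to $0$ as $k\to\infty$, uniformly in large $c$. For $t<k$ we use $\widetilde Z-Z\le D$ instead. Letting $c\to\infty$ and then $k\to\infty$ shows that $\E[\widetilde Z(t)-Z(t)]\to0$ uniformly for $t=O(\sqrt c)$. Hence $\E[W_n]=-\sum_{t<n}\E[D(t)]+o(\sqrt c)$, and (\ref{means}) gives the first statement of (\ref{lim}).

\emph{Step 3: case (ii).} Let $L(t)=A(t)-M(t)=\max_{0\le s\le t}(A(s)-V(s))^+$. From $V\ge U$, (\ref{max}) and (\ref{rep}),
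\begin{equation}\label{loss}
\|L(n)\|_4\le K\big(\sqrt{n+1}+c^{-1/4}n+n^2/c\big)\le Kc^{1/4}(1+x)^2\qquad(n\le c).
\end{equation}
Moreover $0\le(\lambda-\tau)(t+1)=\E[A(t)-\widetilde M(t)]\le\E[L(t)]$. Taking $t=\lfloor\sqrt c\rfloor$ shows that $\tau\to\lambda$. For $t\le n$ we also get
\begin{equation}\label{near}
\big\|M(t)-\tau(t+1)-(A(t)-\lambda(t+1))\big\|_r\le2\|L(n)\|_r .
\end{equation}
With (\ref{max}) and (\ref{loss}), this proves the second bound of (\ref{dom}).

We next show that $\Pr\{L(n)>0\}\to0$ when $n\le x_0\sqrt c$ with $x_0$ fixed. Let $k\ge1$ and $s\ge0$. A server that holds an old packet at time $s$ either has no tick in $(-k,s]$, or holds a packet generated in $(-k,0)$. Let $X$ be the two-sided process with $X(0)=0$ whose increments are ticks minus arrivals. Then for $0\le s\le n$,
\[
V(s)-A(s)\ge X(s)-X(-k)-(\text{number of repeated ticks in }(-k,n]).
\]
For $k\le R\sqrt c$ with $R$ fixed, the last term is bounded in probability by (\ref{rep}). The drift of $X$ is $c\gamma-\lambda\ge-o(c^{-1/4})$. Scale time by $\sqrt c$ and space by $c^{1/4}$. By the functional central limit theorems for sums and renewal processes \cite{bill}, the centered process converges to a two-sided Brownian motion $\mathsf B$ with variance $\mu+\lambda^3\Var(Y)>0$. Therefore
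\[
\liminf_{c\to\infty}\Pr\{L(n)=0\}\ge\Pr\Big\{\min_{[-R,0]}\mathsf B<\min_{[0,x_0]}\mathsf B\Big\},
\]
and the right side tends to $1$ as $R\to\infty$.

On $\{L(n)=0\}$ we have $M=\widetilde M=A$ up to time $n$. So $\E[\widetilde M(t)-M(t)]\le\E[D(n);L(n)>0]\to0$, which gives the first statement of (\ref{lim}). By (\ref{loss}) and H\"older's inequality, $\|L(n)\|_2=o(c^{1/4})$. The second statement follows from (\ref{near}) and the limit theorem for $A$, with uniform integrability supplied by (\ref{max}).

\emph{Step 4: summation.} For $n\le c$ and $k=\lfloor n/3\rfloor$, we have $M(2k)\ge\min\{U(k),A(2k)-A(k)\}$. The gaps are bounded, and $U(k)$ is binomial with mean at least $\delta k$. Chernoff's bound gives
\[
\Pr\{I_n<\delta n^2\}\le Ke^{-\delta n}\le Ke^{-\delta x^2}.
\]
This holds conditionally on the arrivals and the initial state. Applying it with (\ref{FK}) to successive blocks of length $c$ gives $\Pr\{\Delta>n\}\le(Ke^{-\delta c})^{\lfloor n/c\rfloor}$. So the terms with $n>c$ contribute $o(1)$ to $\overline\Delta=\sum_n\Pr\{\Delta>n\}$.

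For $n\le c$, Taylor's formula gives
\[
\big|e^{-hI_n}-e^{-hm_n}(1-hW_n)\big|\le\tfrac12h^2W_n^2\,e^{-h\min(I_n,m_n)}.
\]
By (\ref{dom}) and the Cauchy--Schwarz inequality,
\[
\sqrt c\,\big|\Pr\{\Delta>n\}-e^{-hm_n}\big|\le K(1+x)^6e^{-\delta x^2}.
\]
For bounded $x$, the expansion to second order has mean remainder at most $h^3\E|W_n|^3=O(c^{-3/4})$. So by (\ref{lim}), when $n/\sqrt c$ tends to a limit $x$,
\[
\sqrt c\,\big(\Pr\{\Delta>n\}-e^{-hm_n}\big)\to\tfrac16\mu^2(\xi+\zeta)\,x^3e^{-\mu\tau_\infty x^2/2}.
\]
The integral of the limit over $x>0$ is $(\xi+\zeta)/(3\tau_\infty^2)=\chi$. Dominated convergence gives $\overline\Delta=\sum_{n\ge0}e^{-hm_n}+\chi+o(1)$. Finally, Poisson summation and $h=\gamma+O(\gamma^2)$ give
\[
\sum_{n\ge0}e^{-hm_n}=e^{h\tau/8}\sum_{n\ge0}e^{-h\tau(n+1/2)^2/2}=\sqrt{\frac{\pi}{2\gamma\tau}}+o(1),
\]
which completes the proof.
\end{IEEEproof}

\begin{Corollary}\label{C4}
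In the setting of Theorem \ref{T3}, let $\E[Y]>1$, $c^{1/2}(\lambda-c\gamma)\to\infty$ and $c^{1/4}(\lambda-c\gamma)\to0$. Let $\overline\Delta_1$ be the average AoI of the same pool when a packet is generated in every slot. Then
\[
\overline\Delta-\overline\Delta_1\longrightarrow\frac{\Var(Y)-2\E[Y]^2}{3\E[Y]} .
\]
\end{Corollary}

\begin{IEEEproof}
Here $\mu=\lambda<1$. The source with gaps $Y$ falls under case (ii), and the source that sends in every slot falls under case (i). By (\ref{idle}), both admission rates equal $c\gamma-o(c^{-1/2})$, so the two square-root terms differ by $o(1)$. Subtracting the two values of $\chi$ gives the limit.
\end{IEEEproof}

In particular, in this regime a source of period $\ell\ge2$ sends $\ell$ times fewer packets and lowers the average AoI by $2\ell/3+o(1)$ slots.

\section{Conclusion}\label{sec7}

We derived the PGF of the discrete AoI for a general preemptive link in parallel with any number of identical bufferless geometric servers, under arbitrary stationary arrivals. The formulas cover rank-based preemption without errors, and uniform or no preemption with errors. They contain both theorems of \cite{src}. For a large error-free non-preemptive pool with bounded i.i.d. gaps, slightly above critical load, the variance of the gaps decides whether the source does better than sending in every slot. General service times inside the pool are not covered, because the proof of Lemma \ref{L2} relies on binomial thinning of the busy servers.

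\end{document}
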